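# Lower Bounds on Pure Dynamic Programming for Least Square Piecewise Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In piecewise polynomial regression, $n$ data locations in $\mathbb R^d$ are covered by disjoint axis-parallel boxes, each carrying a polynomial of fixed degree, so as to minimize the squared error plus a penalty per box. Lokshtanov, Suri and Xue solved the case $d=2$ exactly in $n^{O(\sqrt n)}$ time. Their algorithm is a *pure dynamic program*: it computes the optimum from the costs of single boxes by additions and minimizations, arranged in a way that depends only on the locations.

We prove unconditional lower bounds for exact programs of this kind, for every fixed degree. They hold even if the program is only required to be correct on costs that come from actual responses. For $d=2$, the worst-case size is $2^{\Omega(\sqrt n)}$, so the known exponent can be improved by at most a logarithmic factor. For every fixed $d\ge3$ we determine the exponent up to a constant factor: the optimal size is $2^{\Theta(n)}$ for $d\in\{3,4\}$ and $2^{\Theta(n\log\log n)}$ for $d\ge5$. The upper bounds come from a new exact algorithm. The lower bounds do not cover algorithms outside this model.

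**Keywords and phrases** Piecewise regression, Tropical circuits, Separation dimension

## 1 Introduction

Fitting a piecewise function to data is a standard application of dynamic programming. With one variable, a quadratic number of additions and comparisons finds the best segmentation. With more variables, the pieces must be kept from overlapping, and a program has to remember something about the pieces it has already placed. We study how much.

Let $P\subseteq\mathbb R^d$ be a set of $n$ *sites* with *responses* $y\in\mathbb R^P$, and let $\lambda>0$. Following Lokshtanov, Suri and Xue [15], we seek disjoint axis-parallel boxes $B_1,\dots,B_k$ covering $P$, and polynomials $f_1,\dots,f_k$ of degree at most $g$, that minimize
$$\lambda k+\sum_{j=1}^k\ \sum_{p\in P\cap B_j}(y_p-f_j(p))^2 .$$
The number $k$ is unrestricted, while $d$ and $g$ are constants. For $d=2$, the problem is NP-hard and can be solved in $n^{O(\sqrt n)}$ time [15]. For larger $d$, trying all set partitions takes $n^{O(n)}$ time. The usual $3^n$ recurrence over subsets does not apply, because disjoint sets of sites may have overlapping bounding boxes.

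The exact algorithm of [15] uses the responses only to compute the cost of each box. It combines these costs by sums and minima, in a pattern determined by $P$. We call such a computation a *pure dynamic program* (see Section 2). Let $\Phi_{d,g}(n)$ be the least $s$ such that every set of at most $n$ sites in $\mathbb R^d$ has a pure dynamic program of size at most $s$ that computes the optimum for all $y$ and $\lambda$.

Our first result limits how far the bivariate algorithm can be improved or extended within this model.

▶ **Theorem 1.** *For every fixed $g\ge0$, we have $\Phi_{2,g}(n)\ge2^{\Omega(\sqrt n)}$, and $\Phi_{d,g}(n)\ge2^{\Omega(n)}$ for every fixed $d\ge3$.*

Our main result is that with five variables, even single-exponential size is impossible.

▶ **Theorem 2.** *For all fixed $g\ge0$ and $d\ge5$, we have $\Phi_{d,g}(n)\ge2^{\Omega(n\log\log n)}$.*

Both the exponent $n\log\log n$ and the dimension five are best possible.

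▶ **Theorem 3.** *For all fixed $g$ and $d$, we have $\Phi_{d,g}(n)\le2^{O(n\log\log n)}$, and $\Phi_{d,g}(n)\le2^{O(n)}$ if $d\le4$. The programs can be built and evaluated within these time bounds, up to a factor polynomial in the input length.*

Theorem 2 is not explained by the number of feasible solutions. That number can already be $2^{\Omega(n\log\log n)}$ for $d=4$ (Section 4.2), where Theorem 3 gives a single-exponential program. For $d=2$, a factor of $\log n$ in the exponent remains open.

**Related work.** Work on multivariate segmented regression has also considered recursive partitions and statistical guarantees [3, 5]. We know of no earlier bounds of the above kind for the exact problem. Such lower bounds have usually been based on the Exponential Time Hypothesis, which recent preprints report to be false [16, 20]. Ours need no hypothesis. In exchange, they do not constrain algorithms that subtract costs or branch on the responses.

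Pure dynamic programs are $(\min,+)$ circuits, also called tropical circuits [10, 11]. Cutting a solution at a balanced gate and exchanging its halves is the classical method for them. It normally assumes that all input weights can be chosen independently. Here the box costs are tied together by only $n+1$ parameters, and Section 3 recovers the method under that restriction. The remaining argument for Theorem 1 is close to Korhonen's lower bound for independent sets [14], and it represents subdivided graphs by boxes as in [4]. Kluk and Nederlof [13] proved slightly superexponential tropical lower bounds for connectivity problems parameterized by pathwidth.

Theorems 2 and 3 use results on separation dimension. Scott and Wood [18] showed that graphs of separation dimension three are sparse. Tomon and Zakharov [19] showed that this fails in dimension four, using point–rectangle incidences of Basit et al. [2]. Lemma 7 is a variant of their construction. What we add is a way to connect many copies of it along an expander using only one more coordinate. The counting in Theorem 3 follows the crossing-lemma approach of Ajtai et al. [1] and the encoding method of Kleitman and Winston [12].

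**Organization.** Section 2 defines the model, and Section 3 proves an exchange lemma for it. Section 4 contains the lower bounds, and Section 5 the algorithm. Two proofs are deferred to Appendix A.

## 2 Basic definitions

Boxes are closed and axis-parallel. A box is *solid* if all its sides have positive length, and *tight* if it is the bounding box of a nonempty set of sites. A *packing* is a set of pairwise disjoint tight boxes, and a *partition* is a packing that covers $P$. The *cost* of a tight box is
$$\delta_B=\lambda+\min_{\deg f\le g}\ \sum_{p\in P\cap B}(y_p-f(p))^2,$$
and its second term is the *error* of $B$. Each piece of a solution can be shrunk to the bounding box of its sites. Hence the optimum $\mathsf{opt}(y,\lambda)$ is the least total cost of a partition.

A *pure dynamic program for $P$* is a circuit whose inputs are the costs $\delta_B$ and the constant $0$, and whose gates take the sum or the minimum of two earlier nodes. Its output must equal $\mathsf{opt}(y,\lambda)$ for all $y\in\mathbb R^P$ and $\lambda>0$. Its *size* is its number of nodes. The circuit may depend arbitrarily on $P$. Placing the sites in a coordinate hyperplane shows that $\Phi_{d+1,g}\ge\Phi_{d,g}$.

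Each node *produces* finitely many multisets of boxes. The input $\delta_B$ produces $\{B\}$, and the constant produces $\emptyset$. A minimum gate produces whatever either argument produces. A sum gate produces all multiset unions $M+M'$, where its two arguments produce $M$ and $M'$ respectively. The value of a node is the least total cost of a multiset it produces.

A subset of a finite set is *balanced* if it contains between one third and two thirds of the elements. We need two standard facts about graphs.

▶ **Lemma 4.** *(i) In the $t\times t$ grid graph, $\Omega(t)$ edges leave every balanced vertex set. (ii) There is a constant $\Delta$ such that, for all large $N$, some union $G_N$ of $\Delta$ perfect matchings between $N$ left and $N$ right vertices has at least $N/3$ edges leaving every balanced vertex set. Parallel edges are allowed.*

## 3 An exchange lemma for least square costs

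Given $P\subseteq\mathbb R^d$, replace the values in each coordinate by their ranks, keeping ties. This preserves partitions and makes the coordinates integers. Now replace each $p\in P$ by the *cluster*
$$p+\tfrac1{3(g+1)}\{-g-1,\dots,g+1\}^d,$$
with *center* $p$. Let $\widehat P$ be the union of the clusters, so $|\widehat P|=O(|P|)$.

A partition $\Pi$ of $P$ *respects* a set $U\subseteq P$ if none of its boxes contains both a site of $U$ and a site of $P\setminus U$. In that case, $\Pi[U]$ denotes the set of its boxes that contain sites of $U$.

▶ **Lemma 5.** *Let $r\ge2$, and let $\mathcal F$ be a family of partitions of $P$ into solid boxes with exactly $r$ sites each. Let $Z\subseteq P$ have at least two sites, and at most one in each of these boxes. Suppose $\widehat P$ has a pure dynamic program of size $s$. Then $\mathcal F$ can be divided into at most $s$ classes, each with a set $U\subseteq P$ such that:*

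1. *$U\cap Z$ is balanced in $Z$, and every partition in the class respects $U$;*
2. *for all $\Pi,\Pi'$ in the class, $\Pi[U]\cup\Pi'[P\setminus U]$ is a partition of $P$.*

**Proof.** For a multiset $M$ of tight boxes of $\widehat P$, let $V(M)$ be the linear space of responses for which every box of $M$ has zero error. Let $\rho=\binom{g+d}{d}$. A cluster determines a polynomial of degree at most $g$, and it has more than $\rho$ sites. We begin with two observations.

**(a)** *If the output produces $M$, then each $y\in V(M)$ is fitted without error by a partition of $\widehat P$ with at most $|M|$ boxes. Moreover, $\dim V(M)\le\rho|M|$.*

Indeed, $\mathsf{opt}(y,\lambda)\le\lambda|M|$ for every $\lambda>0$. There are finitely many partitions, so letting $\lambda\to0$ proves the first claim. Thus $V(M)$ is covered by finitely many subspaces of dimension at most $\rho|M|$, and it lies in one of them.

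**(b)** *If a box with zero error contains two centers $p,p'$, and $y$ is constant on the cluster of $p'$, then $y_p=y_{p'}$.*

Let $J$ be the set of coordinates in which $p$ and $p'$ differ. The box contains a subgrid of the cluster of $p'$ that includes $p'$ and has $g+1$ values in each coordinate of $J$. The fitting polynomial is constant on this subgrid, hence on its affine hull, which contains $p$.

*Representing a partition.* Put $k=|P|/r$ and fix $\Pi\in\mathcal F$. Let $y$ equal $j$ on all clusters whose centers lie in the $j$th box of $\Pi$. Enlarging each box by $1/3$ gives an exact fit with $k$ boxes, and by (b) no exact fit has fewer. So $\mathsf{opt}(y,\lambda)=\lambda k$ for all small $\lambda$. It follows that the output produces a multiset $M_\Pi$ of $k$ boxes with $y\in V(M_\Pi)$.

Every center is covered by $M_\Pi$. Otherwise, change the response at one uncovered center to $k+1$. The result still lies in $V(M_\Pi)$. Since $r\ge2$, the centers now have $k+1$ different responses. By (b), an exact fit needs $k+1$ boxes, contradicting (a).

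By (b), each box of $M_\Pi$ contains centers from at most one box of $\Pi$. Since $k$ boxes cover all centers, each contains exactly the $r$ centers of one box of $\Pi$. That box is solid, so the box of $M_\Pi$ contains a subgrid of a cluster with $g+1$ values in all $d$ coordinates. Its fitting polynomial is therefore constant. Consequently, *it contains no site outside the clusters of its $r$ centers.*

*Forming the classes.* Follow a derivation of $M_\Pi$ down from the output. At each sum gate, take the argument whose multiset covers more of $Z$. Stop as soon as at most $2|Z|/3$ sites of $Z$ are covered. This gives a node and a decomposition $M_\Pi=A+C$, where the node produces $A$ and $A$ covers a balanced subset of $Z$. Classify $\Pi$ by this node.

*Exchanging.* Let $M_\Pi=A+C$ and $M_{\Pi'}=A'+C'$ belong to one class. The output also produces $M_1=A+C'$ and $M_2=A'+C$.

View the boxes of $M_i$ as hyperedges of size $r$ on $P$. This hypergraph has $\kappa\ge|P|-(r-1)|M_i|$ components, counting uncovered centers. We obtain an element of $V(M_i)$ by choosing one polynomial for each component that has a box, and arbitrary responses on the clusters of uncovered centers. Thus $\dim V(M_i)\ge\rho\kappa$, strictly if some center is uncovered. By (a),
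$$r|M_i|\ge|P|,$$
again strictly if some center is uncovered.

But $r|M_1|+r|M_2|=2|P|$. Hence both multisets have $k$ boxes and cover every center exactly once. In particular, $A$ and $A'$ cover the same set $U$ of centers, which proves the first property.

Finally, give response $j$ to the clusters of the centers in the $j$th box of $M_1$. This vector lies in $V(M_1)$, so by (a) it is fitted exactly by at most $k$ disjoint boxes. By (b), each of these contains exactly one of the $k$ groups of centers. The bounding boxes of the groups are therefore disjoint, which proves the second property. ◀

## 4 Lower bounds for multivariate data

To apply Lemma 5, we construct large families of partitions in which every class must be small.

### 4.1 A lower bound for two and three variables

A *rod system* is a set of axis-parallel segments of positive length with integer endpoints, such that no endpoint lies on another segment.

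▶ **Lemma 6.** *Let $G$ be a bounded-degree multigraph with at least two vertices, in which at least $b$ edges leave every balanced vertex set. Suppose a subdivision of $G$ is the intersection graph of a system of $t$ rods in $\mathbb R^d$, where $d\ge2$. Then some set of $O(t)$ sites in $\mathbb R^d$ requires pure dynamic programs of size $2^{\Omega(b)}$.*

**Proof.** Let $v=(\frac1{10},\dots,\frac1{10})$. For a rod with endpoints $p\le p'$, create the sites $p-v$, $p+2v$, $p'+v$ and $p'+3v$. Writing a box by its two extreme corners, we cover them in one of two *states*:
$$\text{long: }[p-v,\,p'+v],\ [p+2v,\,p'+3v];\qquad\text{short: }[p-v,\,p+2v],\ [p'+v,\,p'+3v].$$
Each state consists of two disjoint solid boxes. Boxes of two different rods meet exactly when the rods intersect and both are long. So every independent set of rods, taken as the set of long rods, gives a partition. Apply Lemma 5 to these partitions with $r=2$, letting $Z$ contain one site from the rod of each vertex of $G$.

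Fix a class and its set $U$. Call a rod *frozen* if its state is constant on the class. A rod with sites both inside and outside $U$ is frozen, since its two states cannot both respect $U$. Next, suppose two rods intersect, one with all its sites inside $U$ and the other with all outside. By the exchange property, one of them is never long in the class, so it is frozen.

At least $b$ edges of $G$ leave the vertex set defined by $U\cap Z$. By the preceding paragraph, the path of rods representing each such edge, including its ends, contains a frozen rod. Degrees are bounded, so there are $\Omega(b)$ pairwise nonadjacent frozen rods.

Choose an independent set uniformly at random. Given the states of all rods outside the closed neighborhood of a rod, there are only $O(1)$ completions. The rod is long in at least one completion and short in at least one. Exposing the nonadjacent frozen rods one at a time, we see that the class contains at most a $2^{-\Omega(b)}$ fraction of the partitions. ◀

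For $d=2$, take the $t\times t$ grid. Represent the vertex $(i,j)$ by the horizontal rod of length $12$ centered at $(8(i-j),8(i+j))$. Represent an edge by a vertical rod of length $10$ centered midway between the centers of its ends. Shift this rod right by $1$ if the edge changes $i$, and left by $1$ otherwise. These $O(t^2)$ rods represent the grid with each edge subdivided once.

For $d=3$, number the vertices and the edges of $G_N$ from $1$. Represent the vertex $i$ by $[0,\Delta N+1]\times\{4i\}\times\{4i\}$. Represent the $h$th edge, with ends $i<j$, by the two rods
$$\{h\}\times[4i-1,4j+1]\times\{4i\}\quad\text{and}\quad\{h\}\times\{4j\}\times[4i-1,4j+1].$$
These $O(N)$ rods represent $G_N$ with each edge subdivided twice. Lemmas 4 and 6 now give the following.

▶ **Theorem 1.** *For every fixed $g\ge0$, we have $\Phi_{2,g}(n)\ge2^{\Omega(\sqrt n)}$, and $\Phi_{d,g}(n)\ge2^{\Omega(n)}$ for every fixed $d\ge3$.*

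### 4.2 A superexponential lower bound for five variables

A rod carries one bit. We now want each vertex and edge of $G_N$ to carry $\Omega(\log\log N)$ bits while still using $O(1)$ sites. The sites that encode the alternatives must therefore be shared. We group vertices and edges into *batches*, and the members of a batch draw their sites from a common pool.

Sharing uses four coordinates, and the fifth is used to pass information on. Each edge becomes a chain of five boxes, which are long in the five coordinate directions in turn.

Given a large integer $N_0$, put
$$D=\lfloor(\log N_0)^{1/3}\rfloor,\qquad q=D^2,\qquad m=q^q,$$
and let $N$ be the largest multiple of $m$ not exceeding $N_0$. Then $m=N^{o(1)}$ and $\log D=\Theta(\log\log N)$. Write $[D]=\{1,\dots,D\}$.

**The template of a batch.** A *position* is a vector $u\in\{0,\dots,q-1\}^q$. Both
$$X(u)=\sum_{i=1}^q u_iq^{i-1}\qquad\text{and}\qquad Y(u)=\sum_{i=1}^q u_iq^{q-i}$$
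map the positions bijectively onto $\{0,\dots,m-1\}$. A *line in direction $i$* is a set of $q$ positions that differ only in entry $i$. There are $m$ lines, and each position lies on $q$ of them.

For a line $\ell$ in direction $i$, take the bounding rectangle of $\{(X(u),Y(u)):u\in\ell\}$ and enlarge it by $\frac14+\frac i{8q}$ on every side. Write the result as $[X^-_\ell,X^+_\ell]\times[Y^-_\ell,Y^+_\ell]$. An incidence $u\in\ell$ defines six intervals:
$$\mathsf L=[X^-_\ell,X(u)],\qquad\mathsf R=[X(u),X^+_\ell],\qquad\mathsf B=[Y^-_\ell,Y(u)],\qquad\mathsf T=[Y(u),Y^+_\ell],$$
$$\mathsf B^*=[Y^-_\ell,\,Y(u)+\tfrac14]\supseteq\mathsf B,\qquad\mathsf T^*=[Y(u)-\tfrac14,\,Y^+_\ell]\supseteq\mathsf T .$$
All of them lie in $I=[-\frac38,m-\frac58]$. Both $\mathsf B^*$ and $\mathsf T^*$ contain $[Y(u)-\frac14,Y(u)+\frac14]$.

▶ **Lemma 7.** *(i) Different lines through one position have different values of $X^+$, and different values of $Y^+$. (ii) Let $u\in\ell$ and $u'\in\ell'$, with $u\ne u'$ and $\ell\ne\ell'$. For at least one of the types $\mathsf L,\mathsf R,\mathsf B^*,\mathsf T^*$, the intervals of these two incidences are disjoint.*

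**Proof.** For (i), the lines have different directions, so these values have different fractional parts.

For (ii), suppose all four pairs meet. Then $X^-_\ell\le X(u')\le X^+_\ell$ and $Y^-_\ell-\frac14\le Y(u')\le Y^+_\ell+\frac14$. Since $\frac38+\frac14<1$, the integer point $(X(u'),Y(u'))$ lies in the rectangle of $\ell$ before enlargement. Let $i$ be the direction of $\ell$. The bounds on $X(u')$ force $u'$ to agree with $u$ after entry $i$, and those on $Y(u')$ force agreement before entry $i$. So $u'\in\ell$, and symmetrically $u\in\ell'$. But two different lines share at most one position. ◀

The incidence graph of positions and lines is $q$-regular. By the Egorychev–Falikman theorem [6, 8], a $q$-regular bipartite graph with $m$ vertices per side has at least $q^m m!/m^m\ge(q/e)^m$ perfect matchings.

This already gives many solutions in $\mathbb R^4$. The box $\mathsf L\times\mathsf R\times\mathsf B^*\times\mathsf T^*$ has one corner depending only on $u$, and the opposite corner depends only on $\ell$. By Lemma 7, these $2m$ corners have $2^{\Omega(m\log\log m)}$ partitions.

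**Forming the batches.** Split each side of $G_N$ into batches of $m$ vertices, numbered from $0$. Give the vertices of each batch distinct positions. A vertex with position $u$ in batch $j$ has *abscissa* $H+jm+X(u)$, where $H=0$ on the left side and $H=4N$ on the right. All abscissas are distinct.

Group the edges by the perfect matching they come from and by the positions of their two ends. There are at most $\Delta m^2$ groups, each consisting of vertex-disjoint edges. Sort each group by left abscissa. Any sequence of $m^2$ distinct numbers has a monotone subsequence of length $m$ [7]. So while a group has at least $m^2$ edges, we can extract a batch of $m$ edges whose right abscissas are monotone. Give these edges the positions with $X=0,\dots,m-1$, in order of left abscissa.

Discard the fewer than $\Delta m^4=o(N)$ edges left over, and call the others *wires*. At least $N/4$ wires leave every balanced vertex set. Vertices and wires are called *objects*. Their number is $t\le(2+\Delta)N$.

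**Labeling the lines.** Each batch has its own copy of the $m$ lines. A *selection* $\pi$ maps the objects of each batch bijectively to its lines, so that the position of $o$ lies on $\pi(o)$. There are at least $(q/e)^t$ selections.

An *assignment* $a$ gives each vertex $z$ a pair $(a_1(z),a_2(z))\in[D]^2$. It gives the wire with left end $z$ and right end $z'$ the pair $(a_1(z),a_2(z'))$. A *labeling* gives each line of each batch a pair in $[D]^2$. Under a labeling, a selection $\pi$ *realizes* $a$ if $\pi(o)$ has label $a(o)$ for every object $o$.

▶ **Lemma 8.** *Under some labeling, at least $q^{2N}/2^{O(N)}$ assignments can be realized.*

**Proof.** Choose $a$ and $\pi$ independently and uniformly, and label each line $\pi(o)$ by $a(o)$. Let $c(o)$ count the lines of the batch of $o$ that pass through its position and have label $a(o)$.

The wires of a batch are vertex-disjoint. Hence within any batch the values $a(o)$ are independent and uniform, and $\mathbb E\,c(o)=1+(q-1)/q<2$. So at least half of the pairs $(a,\pi)$ satisfy $\sum_o c(o)\le4t$. Call these pairs *good*.

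There are at least $\frac12q^{2N}(q/e)^t$ good pairs and only $q^t$ labelings. Thus some labeling arises from at least $\frac12q^{2N}e^{-t}$ good pairs. This labeling and $a$ together determine the numbers $c(o)$. By the AM–GM inequality, each $a$ occurs in at most $\prod_o c(o)\le4^t$ of these pairs. ◀

Fix such a labeling, and write $(\alpha_\ell,\beta_\ell)$ for the label of $\ell$.

**The boxes.** Call $(-1,N)$ the *near zone* and $(4N-1,5N)$ the *far zone*. For the $j$th vertex batch on either side, put $\xi(x)=H+jm+x$ and $\eta(x)=H+x$.

Now consider a wire batch whose left ends have position $u$ and whose right ends have position $u'$. Choose four continuous, strictly monotone maps on $I$:

- $\xi$ is increasing, maps into the near zone, and sends the $X$-value of each wire to the abscissa of its left end.
- $\xi'$ maps into the far zone and sends the $X$-value of each wire to the abscissa of its right end.
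- $\eta$ is increasing and has all its values within $\frac14$ of $Y(u)$.
- $\eta'$ is increasing and has all its values within $\frac14$ of $4N+Y(u')$.

The first two maps exist by the choice of the batches. We choose the last two so that the images of $\eta$ are disjoint for different wire batches, and likewise for $\eta'$. Let $\mathsf L'$ be the lower and $\mathsf R'$ the upper of the two adjacent intervals $\xi'\mathsf L$ and $\xi'\mathsf R$.

For a line $\ell$, using the maps of its batch, define
$$h_0=-\alpha_\ell,\qquad h_1=h_2=\xi(X^+_\ell),\qquad h_3=h_4=\eta(Y^+_\ell),\qquad h_5=5N+\beta_\ell .$$
Let $\gamma\in(0,1)$ be smaller than every positive difference between two values of the same function $h_k$.

There are seven *layers*. Left vertices appear in layer $0$, wires in each of layers $1,\dots,5$, and right vertices in layer $6$. Let $o$ be an object in layer $k$, and let $\ell$ be a line of its batch through its position. The box $B_k(o,\ell)$ is the product of the intervals in row $k$:

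| layer | coordinate 1 | coordinate 2 | coordinate 3 | coordinate 4 | coordinate 5 |
|---|---|---|---|---|---|
| 0 | $[-D-2,h_0]$ | $\xi\mathsf L$ | $\xi\mathsf R$ | $\eta\mathsf B^*$ | $\eta\mathsf T^*$ |
| 1 | $[h_0+\gamma,5N]$ | $\xi\mathsf R$ | $\xi\mathsf L$ | $\eta\mathsf T$ | $\eta\mathsf B$ |
| 2 | $\xi'\mathsf L$ | $[h_1+\gamma,5N]$ | $\xi\mathsf R$ | $\eta\mathsf B$ | $\eta\mathsf T$ |
| 3 | $\mathsf L'$ | $\mathsf R'$ | $[h_2+\gamma,5N]$ | $\eta\mathsf T$ | $\eta\mathsf B$ |
| 4 | $\mathsf R'$ | $\mathsf L'$ | $\eta'\mathsf B$ | $[h_3+\gamma,5N]$ | $\eta\mathsf T$ |
| 5 | $\mathsf L'$ | $\mathsf R'$ | $\eta'\mathsf B$ | $\eta'\mathsf T$ | $[h_4+\gamma,h_5]$ |
| 6 | $\xi\mathsf R$ | $\xi\mathsf L$ | $\eta\mathsf T^*$ | $\eta\mathsf B^*$ | $[h_5+\gamma,5N+D+2]$ |

All these boxes are solid. The coordinate written in brackets is the *free* coordinate of the layer.

A wire $w$ with left end $z$ and right end $z'$ defines the *chain*
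$$(z,0),\ (w,1),\ (w,2),\ (w,3),\ (w,4),\ (w,5),\ (z',6).$$
Consecutive members of a chain are *linked*. The next two lemmas show that linked boxes compare two numbers, and that the other boxes of a selection never interfere.

▶ **Lemma 9.** *If $(o,k)$ and $(o',k+1)$ are linked, then $B_k(o,\ell)$ meets $B_{k+1}(o',\ell')$ if and only if $h_k(\ell)>h_k(\ell')$.*

**Proof.** In coordinate $\min(k+1,5)$, the first interval ends at $h_k(\ell)$ and the second begins at $h_k(\ell')+\gamma$. The first also begins before the second ends. So they meet exactly under the stated condition.

The other four pairs of intervals always meet. For $k=0$, the intervals in coordinates $2,3$ all contain the abscissa of the vertex. In coordinates $4,5$, the intervals of the vertex contain the whole image of the wire's map $\eta$. The case $k=5$ is the same, with coordinates $1,2$ and $3,4$ and the map $\eta'$.

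For $1\le k\le4$, the first box spans the far zone in coordinate $k$, and the second lies in that zone. In each of the three remaining coordinates, both boxes use the same map, and both contain the image of the wire's $X$-value or both contain the image of its $Y$-value. ◀

▶ **Lemma 10.** *Let $\pi$ be a selection. If $(o,k)$ and $(o',k')$ are distinct and not linked, then $B_k(o,\pi(o))$ and $B_{k'}(o',\pi(o'))$ are disjoint.*

**Proof.** Assume $k\le k'$. There are four cases.

*Layers at least two apart.* In coordinate $k+1$, the first box lies below $N$ and the second lies above $4N-1$.

*Wires from different batches, with $k'\le k+1$.* If $k'\le4$, both boxes use their maps $\eta$ in coordinate $5$. Otherwise $k\ge4$, and both use their maps $\eta'$ in coordinate $3$. In either case the images are disjoint.

*Other pairs with $k=k'$.* Different vertex batches have disjoint images $\xi(I)$. Within any one batch, the four non-free coordinates are injective images of $\mathsf L$, of $\mathsf R$, of $\mathsf B$ or $\mathsf B^*$, and of $\mathsf T$ or $\mathsf T^*$. The two objects have different positions and different lines, so Lemma 7(ii) applies.

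*Other pairs with $k'=k+1$.* The objects are two different wires of one batch, or a vertex and a wire not incident to it. Consider coordinates $2,3$ if $k=0$, coordinates $4,5$ if $k\in\{1,2\}$, and coordinates $1,2$ if $k\in\{3,4,5\}$.

In one of these two coordinates, the first box extends downward from a value $p$ and the second extends upward from a value $p'$. In the other, the first extends upward from the same $p$ and the second downward from the same $p'$. An intersection would force $p=p'$. For $k\in\{0,5\}$, these values are the abscissas of different vertices. Otherwise they are the images of different $X$-values, or of different $Y$-values, under one injective map. So $p\ne p'$. ◀

**The sites.** In each non-free coordinate of $B_k(o,\ell)$, one endpoint depends only on $o$ and the other only on $\ell$.

For each object $o$ in layer $k$, create an *anchor* site at the four endpoints that depend on $o$. Its free coordinate is $-D-1$ in layer $0$, $2N$ in layers $1,\dots,5$, and $5N+D+1$ in layer $6$.

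For each line $\ell$ of each batch in layer $k$, create two sites at the four endpoints that depend on $\ell$. Their free coordinates are the two ends of the free interval, which also depend only on $\ell$.

This defines a set $P$ of $O(N)$ sites. The box $B_k(o,\ell)$ is the bounding box of the anchor of $o$ and the two sites of $\ell$ in layer $k$.

**Bounding the classes.** For each realizable assignment $a$, fix a selection $\pi_a$ that realizes it. Let $\Pi_a$ consist of all boxes $B_k(o,\pi_a(o))$.

On every link, the two selected lines have the same value of $h_k$. For $1\le k\le4$ they are the same line, and for $k\in\{0,5\}$ their labels agree in the relevant entry. By Lemmas 9 and 10, the boxes of $\Pi_a$ are disjoint. Every anchor is used once, and every line is used once in each layer of its batch. Hence the sites are all distinct, and $\Pi_a$ is a partition of $P$ into solid boxes with three sites each. The partition determines the selected lines, and so it determines $a$.

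Suppose $\widehat P$ has a pure dynamic program of size $s$. Apply Lemma 5 to the partitions $\Pi_a$, with $r=3$ and with $Z$ the set of vertex anchors. Fix a class and its set $U$.

At least $N/4$ wires have exactly one end whose anchor is in $U$. The chain of each such wire contains a link, say between layers $k$ and $k+1$, with exactly one of its two anchors in $U$. Take two partitions of the class, and let $h$ and $h'$ be their values of $h_k$ on this link. Exchanging in the two possible orders gives two partitions. By Lemma 9, one of them forces $h\le h'$ and the other forces $h'\le h$. So this value is constant on the class.

If $k=0$, this fixes $a_1$ at the left end of the wire. If $k=5$, it fixes $a_2$ at the right end. Otherwise, by Lemma 7(i), it fixes the line of the wire, hence its label, and hence both of these entries.

Each vertex is an end of at most $\Delta$ wires. Thus at least $N/(4\Delta)$ vertices have a fixed entry, and the class has at most $q^{2N}D^{-N/(4\Delta)}$ members. By Lemma 8,
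$$s\ \ge\ D^{N/(4\Delta)}\big/\,2^{O(N)}\ =\ 2^{\Omega(N\log\log N)}.$$
Since $|\widehat P|=O(N)$, taking $N_0$ to be a small constant fraction of $n$ completes the proof.

▶ **Theorem 2.** *For all fixed $g\ge0$ and $d\ge5$, we have $\Phi_{d,g}(n)\ge2^{\Omega(n\log\log n)}$.*

## 5 A matching exact algorithm

Disjoint boxes that all meet one axis-parallel hyperplane have disjoint projections onto it. An algorithm that cuts at a median therefore only has to enumerate configurations in dimension $d-1$. We first count these.

Consider $n$ indexed points in $\mathbb R^s$, not necessarily distinct. Two pairs of indices *conflict* if they share no index and their bounding boxes meet. A graph on the indices is *separated* if no two of its edges conflict.

Scott and Wood [18, Theorem 2 and Corollary 16] proved that, for fixed $s\ge3$, a separated graph on $k$ points has $O(k\log^{s-3}k)$ edges. The bound for $s=3$ also covers $s<3$. So there is an integer $K\ge1$ such that every separated graph on $k\le n$ of the points has at most $Kk$ edges. Here $K=O(1)$ for $s\le3$, and $K=(\log n)^{O(1)}$ for every fixed $s$.

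▶ **Lemma 11.** *The number of separated matchings on the $n$ points is at most $(2K)^{O(n)}$.*

We may assume $d\ge2$. From now on, $K$ refers to dimension $s=d-1$.

▶ **Corollary 12.** *A set of $k\le n$ sites in $\mathbb R^d$ has at most $(2K)^{O(k)}$ packings in which every box meets a given hyperplane $x_d=h$.*

**Proof.** Choose a representative site in each box. For each of the $2d$ facet directions, pair every representative with a site on that facet of its box. Omit the pair if the representative itself lies on the facet. The representatives and these $2d$ matchings determine the packing. The boxes have disjoint projections to the first $d-1$ coordinates, so each matching is separated in that projection. Now apply Lemma 11. ◀

For $Q\subseteq P$ and a packing $\mathcal A$, consider the packings that cover $Q$, are disjoint from all boxes of $\mathcal A$, and consist of bounding boxes of subsets of $Q$. Let $F(Q,\mathcal A)$ be their least cost. Then $F(\emptyset,\mathcal A)=0$ and $\mathsf{opt}=F(P,\emptyset)$.

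Let $h$ be a median of the last coordinates in $Q$. Let $\mathcal C$ range over the packings of bounding boxes of subsets of $Q$ such that every box meets the hyperplane $x_d=h$, no box meets a box of $\mathcal A$, and all sites of $Q$ on the hyperplane are covered. Let $Q^-$ and $Q^+$ be the sites of $Q$ that $\mathcal C$ leaves uncovered below and above the hyperplane. Then
$$F(Q,\mathcal A)=\min_{\mathcal C}\Big(\sum_{B\in\mathcal C}\delta_B+F(Q^-,\mathcal A\cup\mathcal C)+F(Q^+,\mathcal A\cup\mathcal C)\Big).$$
Indeed, each box of a solution either meets the hyperplane or lies strictly on one side of it, and boxes on opposite sides cannot meet. Whether a call is feasible depends only on the sites. After deleting the terms with an infeasible call, the recurrence is a pure dynamic program.

**Time complexity.** Both $Q^-$ and $Q^+$ have at most $|Q|/2$ sites. By Corollary 12, the size $T(k)$ of a call with at most $k$ sites satisfies
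$$T(k)\le(2K)^{O(k)}\big(1+2T(\lfloor k/2\rfloor)\big).$$
The exponents form a geometric series, so $T(n)=(2K)^{O(n)}$.

There are at most $n^{2d}$ tight boxes, and their costs can be computed in polynomial time. The packings of Corollary 12 are closed under taking subsets, so backtracking lists them in polynomial time per packing. Finally, $K=O(1)$ when $d\le4$, and $\log K=O(\log\log n)$ for every fixed $d$.

▶ **Theorem 3.** *For all fixed $g$ and $d$, we have $\Phi_{d,g}(n)\le2^{O(n\log\log n)}$, and $\Phi_{d,g}(n)\le2^{O(n)}$ if $d\le4$. The programs can be built and evaluated within these time bounds, up to a factor polynomial in the input length.*

## Appendix

## A Deferred proofs

### A.1 Proof of Lemma 4

For (i), color the grid vertices by membership in the balanced set. If every row, or every column, contains both colors, then at least $t$ edges leave the set. Otherwise some row and some column are monochromatic, necessarily of the same color. Each of the at least $t^2/3$ vertices of the other color then lies in a two-colored row and a two-colored column. So at least $t/\sqrt3$ rows or columns contain an edge leaving the set.

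For (ii), we use the usual random construction [17]. Fix a balanced set with $aN$ left and $bN$ right vertices, so that $\frac23\le a+b\le\frac43$. The expected number of edges of a uniformly random perfect matching that leave the set is
$$(a+b-2ab)N\ \ge\ \Big(a+b-\tfrac12(a+b)^2\Big)N\ \ge\ \tfrac49N .$$
The number of such edges equals $(a+b)N$ minus twice a hypergeometric variable. By Hoeffding's inequality [9], it is below $N/3$ with probability at most $e^{-cN}$, for an absolute constant $c>0$. For $\Delta$ independent matchings, the probability that fewer than $N/3$ edges leave the set is therefore at most $e^{-c\Delta N}$. There are at most $4^N$ vertex sets, so any integer $\Delta>(\ln4)/c$ suffices.

### A.2 Proof of Lemma 11

We first show that among any $\mu\ge2Kn$ pairs, some pair conflicts with at least $(\mu/2Kn)^2$ of the others. Let $c$ be the number of conflicts among them. Keep each index independently with probability $p=2Kn/\mu$. Deleting one pair from each surviving conflict leaves a separated graph, so
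$$p^2\mu-p^4c\le Kpn=\tfrac12p^2\mu .$$
Hence $2c/\mu\ge p^{-2}$, as claimed.

Now encode a separated matching $M$. Initially, all pairs are *candidates*. At each step, take the candidate that conflicts with the most candidates, breaking ties by a fixed order. Record whether it belongs to $M$, and delete it. If it does belong to $M$, also delete all candidates that conflict with it, since none of them is in $M$.

Put $j_0=\lceil\log_2K\rceil$, and stop when fewer than $2^{j_0+1}Kn\le4K^2n$ candidates remain. Finally, record which of these belong to $M$. The process can be replayed from the record, so the record determines $M$.

For $j\ge j_0$, let *phase $j$* consist of the steps that begin with at least $2^{j+1}Kn$ but fewer than $2^{j+2}Kn$ candidates. This phase has at most $2^{j+2}Kn$ steps. Each positive answer deletes at least $4^j$ candidates, so the phase has at most $4Kn/2^j$ positive answers.

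We use the bound $\sum_{i\le k}\binom Li\le(eL/k)^k$, valid for real $0<k\le L$. It shows that phase $j$ has at most $(e4^j)^{4Kn/2^j}$ possible records, and that the final subset has at most $(4eK^2)^n$ possibilities. The logarithm of the number of records is therefore at most
$$n\log_2(4eK^2)+\sum_{j\ge j_0}\frac{4Kn}{2^j}\,(2j+\log_2e)=O\big(n\log(2K)\big).$$
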